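\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\spn}{sp}
\newcommand{\trn}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bt}{\mathbf t}

\title{A Sharp Threshold for Strong Convergence of\\
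Tensor Products of Dependent Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(H_1,\ldots,H_k\) be \(d\)-tuples of self-adjoint \(n\times n\) random
matrices, acting on the \(k\) legs of a tensor product. The tuples may depend
on each other. We assume that the whole family is centered and is either
Gaussian or a sum of independent bounded summands, that each tuple is
asymptotically isotropic, and that the covariance norms and summand norms are
\(o(1/\log n)\). We prove that the norms of bounded-degree polynomials, with
coefficients of dimension up to \(n^2\), are asymptotic to their norms in the
minimal tensor product of free semicircular families if and only if, for each
pair of legs, the cross-covariances \(\E[H_{\ell,a}\otimes H_{\ell',b}]\) have
operator Hilbert space norm at most \(1+o(1)\). For dense models, this
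condition also characterizes ordinary strong convergence. In particular, let
\(X_1,\ldots,X_d\) be independent normalized i.i.d.\ matrices whose entry laws
\(\xi_\kappa\) are centered, with unit variance and finite fourth moment. Then
\((X_\kappa\otimes I,I\otimes X_\kappa)_\kappa\) converges strongly to the
tensor product of two free circular families exactly when
\(\sum_\kappa|\E\xi_\kappa^2|^2\leq1/2\). For two legs whose cross-covariances
are asymptotically multiples of one rank-one projection, we also find the
limiting norms and the outliers beyond the threshold.
\end{abstract}

\section{Introduction}

Let \(H_1\) and \(H_2\) be two \(d\)-tuples of self-adjoint \(n\times n\)
random matrices, each converging strongly to a free semicircular family \(s\).
Normalized traces factor over a tensor product. Hence
\((H_1\otimes I,I\otimes H_2)\) converges in distribution to
\((s\otimes\one,\one\otimes s)\), however the two tuples depend on each other.
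We ask when one also has
\begin{equation}\label{eq:question}
 \|P(H_1\otimes I,I\otimes H_2)\|
 \longrightarrow\|P(s\otimes\one,\one\otimes s)\|_{\min}
\end{equation}
for every noncommutative polynomial \(P\).

For a single tuple, strong convergence goes back to Haagerup and
Thorbj{\o}rnsen~\cite{ht}. Anderson extended it to Wigner matrices with four
moments~\cite{anderson}. It is known for general Gaussian matrices with small
covariance~\cite{bbvh} and for sums of small independent matrices~\cite{bvh}.
The tensor statement \eqref{eq:question} does not follow from strong
convergence of the two factors. For independent GUE tuples, Hayes showed that
it implies the Peterson--Thom conjecture~\cite{hayes}. This case was proved by
Belinschi and Capitaine~\cite{belinschi-capitaine}, and further proofs and
extensions appear in~\cite{bc-coefficients,magee-delasalle,parraud,cgv}. The
later arguments condition on one leg and regard it as a large matrix
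coefficient for the other, so independence is essential to them.

Less is known for dependent legs. If \(H_2=\overline{H_1}\) and \(d\geq2\),
then \eqref{eq:question} fails because of the maximally entangled vector. The
resulting outlier of \(\sum_aH_a\otimes\overline{H_a}\), and the gap below it,
are the subject of work on quantum
expanders~\cite{hastings,pisier-expanders,lancien-youssef}. Bordenave and
Collins proved strong convergence for tensor powers of Haar
unitaries~\cite{bc-tensor}; there each word acts on all legs at once. For graph
matrices, which also reuse their random entries, Xu et al.\ determined the
order of the norm up to constants~\cite{xu}. To our knowledge, no criterion
was available that says how much dependence \eqref{eq:question} tolerates.

We give such a criterion for the matrix models of~\cite{bbvh,bvh}. Put
\[
 \eta_{ab}=\E[H_{1,a}\otimes H_{2,b}],
 \qquad
 \theta_n=\Bigl\|\sum_{a,b=1}^d\eta_{ab}\otimes\overline{\eta_{ab}}\Bigr\|.
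\]
The number \(\theta_n^{1/2}\) is the norm of the family \((\eta_{ab})\) in
Pisier's operator Hilbert space. Under the isotropy and smallness hypotheses of
Section~\ref{sec:model}, the condition
\[
 \limsup_{n\to\infty}\theta_n\leq1
\]
is necessary and sufficient for the version of \eqref{eq:question} with matrix
coefficients of dimension up to \(n^2\). For dense models, such as an arbitrary
jointly Gaussian coupling of two GUE tuples, it is necessary and sufficient
for \eqref{eq:question} itself. The critical value belongs to the convergent
side. For any fixed number of legs, the condition need only be checked pair by
pair.

Our starting point was a theorem of Xiang and Zhang~\cite{xiang-zhang}. They
proved that independent i.i.d.\ matrices \(X_{1,n},\ldots,X_{d,n}\) with four
moments converge strongly to a free circular family, whatever the
pseudo-variances \(\E\xi_\kappa^2\) of the entry laws. Thus no polynomial norm
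detects these numbers. They reappear when the same matrices act on two legs,
because \(\E[X_{\kappa,n}\otimes X_{\kappa,n}]\) is \(\E\xi_\kappa^2\) times a
rank-one projection. For entries of unit variance, we show that their theorem
extends to all tensor powers if
\[
 \sum_{\kappa=1}^d|\E\xi_\kappa^2|^2\leq\frac12,
\]
and that otherwise it fails already for the tensor square. Four moments still
suffice.

The proof lets the matrices act by multiplication on random vectors of low
chaos degree. There each matrix is, up to a small error, the sum of a creation
part and an annihilation part. On one leg these parts almost satisfy the
Cuntz--Toeplitz relations, and across two legs their commutators are close to
the \(\eta_{ab}\). Normal ordering shows that each leg is contracted with at
most one other leg, along a single interval of letters. An operator
Cauchy--Schwarz inequality bounds the cost of a contraction of length \(t\) by
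\(\theta_n^{t/2}\). The other losses are polynomial in the degree, and they
disappear on taking powers. For the converse, we build a test polynomial from
a compression of the \(\eta_{ab}\).

Several ingredients have earlier sources. Removing a polynomial loss by taking
powers is the argument by which Haagerup decided when a positive definite
function on a free group is weakly associated with the regular
representation~\cite{haagerup-1979}. His threshold for radial functions is the
operator-algebraic ancestor of ours. The flattening estimate of
Lemma~\ref{lem:flat} is a tensor form of inequalities of Bo\.zejko, Buchholz
and Nou~\cite{bozejko,buchholz,nou}. Lemma~\ref{lem:crossing} is a variant of
the bound on crossings in~\cite{bbvh}. Fock-space methods for matrix
concentration are developed by Bandeira et al.\ in~\cite{bknpw}, and we claim
no novelty for a single leg. What is added here is the treatment of dependence
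between legs and the exact threshold.

Section~\ref{sec:background} fixes notation and collects deterministic
inequalities, and Section~\ref{sec:model} contains the statements.
Section~\ref{sec:normal} derives the normal-ordering formula, from which
Section~\ref{sec:bounds} obtains the norm bounds. Section~\ref{sec:beyond}
proves necessity and identifies the limit beyond the threshold.
Section~\ref{sec:applications} treats i.i.d.\ matrices and the classical
ensembles. Section~\ref{sec:discussion} describes what remains open.

\section{Preliminaries}\label{sec:background}

The number of legs \(k\geq2\) and the number of variables \(d\geq1\) on each
leg are fixed. We write \(\trn\) for the normalized trace, \(\|\cdot\|\) for the
operator norm, \(\|\cdot\|_{\HS}\) for the unnormalized Hilbert--Schmidt norm,
and \(\overline M\) for the entrywise conjugate of \(M\).

\subsection{Tensor polynomials and strong convergence}

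Let \(\mathcal P=\mathbb C\langle x_1,\ldots,x_d\rangle\), with self-adjoint
variables. A \emph{polynomial} is an element of
\(M_q(\mathbb C)\otimes\mathcal P^{\otimes k}\). We call \(q\) its coefficient
dimension, and degree means total degree. Given self-adjoint \(n\times n\)
matrices \(H=(H_{\ell,a})_{\ell\leq k,\,a\leq d}\), the matrix
\(P(H)\in M_q\otimes M_n^{\otimes k}\) is obtained by evaluating the \(\ell\)th
factor at \(H_\ell=(H_{\ell,1},\ldots,H_{\ell,d})\). A matrix attached to one
or two legs is identified with its extension by the identity on the others.

The full Fock space \(\mathcal F\) has an orthonormal basis \((e_w)\) indexed by
words in \(\{1,\ldots,d\}\). Put \(s_a^+e_w=e_{aw}\), \(s_a^-=(s_a^+)^*\), and
\(s_a=s_a^++s_a^-\). These form a free semicircular family for the vacuum trace
\(\tau\). Evaluating every factor of \(P\) at \(s\) gives an operator \(P(s)\)
on \(\mathbb C^q\otimes\mathcal F^{\otimes k}\), whose norm is the minimal
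tensor norm. A sequence of random families \emph{converges strongly to the
tensor product} if
\[
 \trn P(H)\longrightarrow\tau^{\otimes k}(P(s)),
 \qquad
 \|P(H)\|\longrightarrow\|P(s)\|
\]
for every \(P\in\mathcal P^{\otimes k}\). The limits are in probability unless
stated otherwise.

\subsection{Wick polynomials and flattenings}

The Wick polynomials form a basis of \(\mathcal P\). They are defined by
\(W_\varnothing=1\) and
\begin{equation}\label{eq:recursion}
 x_aW_w=W_{aw}+
 \begin{cases}W_{w'}&\text{if }w=aw',\\0&\text{otherwise.}\end{cases}
\end{equation}
For \(u=a_1\cdots a_j\), write \(s_u^\pm=s_{a_1}^\pm\cdots s_{a_j}^\pm\). Since
\(s_a^-s_b^+=\delta_{ab}\), induction gives
\begin{equation}\label{eq:free-normal}
 W_w(s)=\sum_{w=uz}s_u^+s_z^-,
 \qquad W_w(s)e_\varnothing=e_w.
\end{equation}

Bold letters denote \(k\)-tuples. For a tuple of words \(\bw\), let
\(|\bw|\) be its vector of lengths and put
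\(W_\bw=W_{w_1}\otimes\cdots\otimes W_{w_k}\). Tuples of words are concatenated
leg by leg. The \emph{flattenings} of a polynomial
\(y=\sum_\bw y_\bw\otimes W_\bw\) are the block matrices
\[
 y[\bi,\bj]=(y_{\bu\bz})_{|\bu|=\bi,\ |\bz|=\bj},
 \qquad\text{and we set}\qquad
 \|y\|_{\fl}=\max_{\bi,\bj}\|y[\bi,\bj]\|.
\]

\begin{lemma}[Flattening estimate]\label{lem:flat}
Let \(y\) have degree at most \(m\), and let \(\Pi_m\) project onto the tuples
of words of total length at most \(m\). Then
\[
 2^{-k}\|y\|_{\fl}\leq\|\Pi_my(s)\Pi_m\|\leq\|y(s)\|
 \leq(m+1)^{2k}\|y\|_{\fl}.
\]
In particular, \(\|y_\bw\|\leq2^k\|y(s)\|\) for every \(\bw\).
\end{lemma}

\begin{proof}
By \eqref{eq:free-normal}, \(y(s)\) is the sum over \(\bi,\bj\) of the product
of the row \((s_\bu^+)_{|\bu|=\bi}\), the matrix \(y[\bi,\bj]\), and the column
\((s_\bz^-)_{|\bz|=\bj}\). The row and the column have norm one. This gives the
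last inequality.

Let \(B(\bi,\bj)\) be the block of \(y(s)\) from lengths \(\bj\) to lengths
\(\bi\). Let \(\widetilde y[\bi,\bj]\) be the flattening with its column words
reversed. Both are taken to be zero if an index is negative. Then
\(B(\bi,\bj)=\sum_{\bt\geq0}\widetilde y[\bi-\bt,\bj-\bt]\otimes I\), where the
identity acts on the last \(t_\ell\) letters of leg \(\ell\). By
inclusion--exclusion,
\[
 \widetilde y[\bi,\bj]=\sum_{\bt\in\{0,1\}^k}(-1)^{t_1+\cdots+t_k}
 B(\bi-\bt,\bj-\bt)\otimes I.
\]
A flattening vanishes if the total length of \(\bi+\bj\) exceeds \(m\), so the
first inequality follows.
\end{proof}

\subsection{The operator Hilbert space norm}

For a finite family of matrices \(M=(M_i)\), put
\[
 \theta(M)=\Bigl\|\sum_iM_i\otimes\overline{M_i}\Bigr\|.
\]
This is the norm of \(T\mapsto\sum_iM_iTM_i^*\) on Hilbert--Schmidt space.
Haagerup's Cauchy--Schwarz inequality states that
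\(\|\sum_iY_i\otimes M_i\|\leq\theta(Y)^{1/2}\theta(M)^{1/2}\); see
\cite{haagerup-1985} and \cite[Chapter~7]{pisier-book}. Writing
\(\sum_iY_i\otimes\overline{Y_i}\) as a row times a column, we obtain
\begin{equation}\label{eq:CS}
 \Bigl\|\sum_iY_i\otimes M_i\Bigr\|
 \leq\max\Bigl\{\Bigl\|\sum_iY_iY_i^*\Bigr\|,
                \Bigl\|\sum_iY_i^*Y_i\Bigr\|\Bigr\}^{1/2}\theta(M)^{1/2}.
\end{equation}
The \(Y_i\) may be rectangular, as one sees by padding with zeros.

\section{Model and main results}\label{sec:model}

\begin{definition}[The dependent-leg model]\label{def:model}
Let \(H=(H_{\ell,a})_{\ell\leq k,\,a\leq d}\) be self-adjoint \(n\times n\)
random matrices of one of two kinds.
\begin{enumerate}
\item[(G)] The real and imaginary parts of all entries are centered and jointly
Gaussian. In this case set \(R=0\).
\item[(S)] One has \(H_{\ell,a}=\sum_\alpha Z_{\ell,a,\alpha}\), a finite sum of
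centered self-adjoint matrices of norm at most \(R\). The families
\(Z_\alpha=(Z_{\ell,a,\alpha})_{\ell,a}\) are independent for different
\(\alpha\). The dependence within each \(Z_\alpha\) is arbitrary.
\end{enumerate}
Define the covariance norm and the isotropy defect by
\[
 v^2=\max_{\ell,a}\sup_{\|M\|_{\HS}\leq1}\E|\Tr(H_{\ell,a}M)|^2,
 \qquad
 \Delta=\max_{\ell,a,b}\|\E[H_{\ell,a}H_{\ell,b}]-\delta_{ab}I\|.
\]
For \(\ell\neq\ell'\), put
\[
 \eta^{\ell\ell'}_{ab}=\E[H_{\ell,a}\otimes H_{\ell',b}],
 \qquad
 \theta=\max_{\ell\neq\ell'}
 \Bigl\|\sum_{a,b}\eta^{\ell\ell'}_{ab}\otimes
 \overline{\eta^{\ell\ell'}_{ab}}\Bigr\|.
\]
A sequence of such models, with \(n\to\infty\), is \emph{admissible} if
\[
 \Delta_n\longrightarrow0,\qquad(v_n^2+R_n)\log n\longrightarrow0.
\]
It is \emph{dense} if also \(\sup_nnv_n^2<\infty\).
\end{definition}

\begin{theorem}[Threshold for the tensor product]\label{thm:main}
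For an admissible sequence, the following are equivalent.
\begin{enumerate}
\item[(1)] \(\limsup_n\theta_n\leq1\).
\item[(2)] For all deterministic nonzero polynomials \(P_n\) of bounded degree
whose coefficient dimensions satisfy \((v_n^2+R_n)\log q_n\to0\),
\[
 \frac{\|P_n(H)\|}{\|P_n(s)\|}\longrightarrow1
 \qquad\text{in probability}.
\]
\item[(3)] The conclusion of (2) holds whenever \(q_n\leq n^2\).
\end{enumerate}
These conditions imply
\begin{enumerate}
\item[(4)] \(H\) converges strongly to the tensor product.
\end{enumerate}
If the sequence is dense, all four conditions are equivalent.
\end{theorem}

The next result measures how far the norm can exceed its tensor value.

\begin{theorem}[Growth of the norm]\label{thm:growth}
\leavevmode
\begin{enumerate}
\item[(1)] For \(m\geq1\) and \(\gamma>0\), there is \(c=c(k,d,m,\gamma)\in(0,1)\)
such that, for every model with \(\Delta\leq c\) and every \(P\) of degree at
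most \(m\) and coefficient dimension \(q\),
\[
 \mathbb P\bigl\{\|P(H)\|>(1+\gamma)\max(1,\theta)^{m/4}\|P(s)\|\bigr\}
 \leq4qn^k\exp\Bigl(-\frac c{v^2+R}\Bigr).
\]
\item[(2)] Suppose that an admissible sequence has \(\theta_n\to\theta_\infty\),
and let \(1<\beta<\theta_\infty\). For every sufficiently large even \(m\),
there are deterministic nonzero \(P_n\) of degree \(m\), with \(q_n\leq n^2\),
such that
\[
 \mathbb P\bigl\{\|P_n(H)\|\geq\beta^{m/4}\|P_n(s)\|\bigr\}\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

To describe a limit beyond the threshold, let \(\rho\) be a real \(d\times d\)
contraction. Choose orthonormal families \((f_{1,a})_a\) and \((f_{2,b})_b\) in
\(\mathbb R^{2d}\) with \(\langle f_{1,a},f_{2,b}\rangle=\rho_{ab}\). On the
full Fock space over \(\mathbb C^{2d}\), with vacuum \(\Omega\), put
\[
 S_{1,a}^+\zeta=f_{1,a}\otimes\zeta,\qquad
 S_{2,b}^+\zeta=\zeta\otimes f_{2,b},\qquad
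 S_{\ell,a}^-=(S_{\ell,a}^+)^*,\qquad
 S_{\ell,a}=S_{\ell,a}^++S_{\ell,a}^-.
\]
The tuples \(S_1\) and \(S_2\) commute. They are the left and right
semicircular families of bi-free probability~\cite{voiculescu}. Let
\(\mathcal F_\rho\) be the closed cyclic subspace that they generate from
\(\Omega\), and let \(P(S)\) denote the evaluation of \(P\) on this subspace.

\begin{theorem}[Rank-one cross-covariance]\label{thm:rank-one}
Consider an admissible sequence with \(k=2\). Suppose that
\(\|\eta^{12}_{ab}-\rho_{ab}p_n\|\to0\) for a real matrix \(\rho\) and
deterministic rank-one projections \(p_n\). Then \(\|\rho\|\leq1\), and the
following limits hold in probability for every \(P\in\mathcal P^{\otimes2}\).
\begin{enumerate}
\item[(1)] \(\|P(H)\|\to\max\{\|P(s)\|,\|P(S)\|\}\).
\item[(2)] If \(P=P^*\), the essential spectrum of \(P(S)\) lies in
\(\spn(P(s))\). For every continuous \(f\) that vanishes on a neighborhood of
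\(\spn(P(s))\),
\[
 \Tr f(P(H))\longrightarrow\Tr f(P(S)).
\]
\end{enumerate}
\end{theorem}

The traces in (2) are unnormalized. Thus the outliers of \(P(H)\) converge, with
multiplicities, to the eigenvalues of \(P(S)\) outside \(\spn(P(s))\).

We turn to non-Hermitian matrices. A \(d\)-tuple \((X_\kappa)\) is identified
with its \(2d\) Hermitian coordinates \((X_\kappa+X_\kappa^*)/\sqrt2\) and
\((X_\kappa-X_\kappa^*)/(i\sqrt2)\). The limit on each leg is then a free
circular family.

\begin{theorem}[Finite-fourth pseudo-variance threshold]\label{thm:iid}
Let \(\xi=(\xi_{\ell,\kappa})_{\ell\leq k,\,\kappa\leq d}\) be a centered complex
random vector with \(\E|\xi_{\ell,\kappa}|^2=1\) and
\(\E|\xi_{\ell,\kappa}|^4<\infty\). Assume that
\(\xi_{\ell,1},\ldots,\xi_{\ell,d}\) are independent for each \(\ell\). Let
\((\xi(i,j))_{i,j\geq1}\) be i.i.d.\ copies of \(\xi\), and put
\[
 X_{\ell,\kappa}=\frac1{\sqrt n}\bigl(\xi_{\ell,\kappa}(i,j)\bigr)_{i,j\leq n},
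 \qquad
 \theta_\infty=2\max_{\ell\neq\ell'}\sum_{\kappa,\lambda=1}^d
 \bigl|\E[\xi_{\ell,\kappa}\xi_{\ell',\lambda}]\bigr|^2.
\]
\begin{enumerate}
\item[(1)] If \(\theta_\infty\leq1\), then \(X\) converges almost surely strongly
to the tensor product of \(k\) free circular families. One event works for all
polynomials with fixed matrix coefficients.
\item[(2)] If \(\theta_\infty>1\), there is a fixed nonzero scalar polynomial
\(P\), involving two legs, with
\(\mathbb P\{\|P(X)\|\geq2\|P(s)\|\}\to1\).
\item[(3)] If \(k=2\), the conclusions of Theorem~\ref{thm:rank-one} hold, with
the matrix \(\rho\) of \eqref{eq:iid-eta} below.
\end{enumerate}
In particular, if the same independent i.i.d.\ matrices with entry laws
\(\xi_1,\ldots,\xi_d\) act on every leg, then strong convergence to the tensor
product holds if and only if \(\sum_\kappa|\E\xi_\kappa^2|^2\leq1/2\).
\end{theorem}

A GUE tuple means \(d\) independent GUE matrices normalized by
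\(\E G_a^2=I\).

\begin{corollary}[Gaussian couplings]\label{cor:gaussian}
Let \(G\) and \(G'\) be jointly Gaussian GUE tuples. The pair
\((G\otimes I,I\otimes G')\) converges strongly to the tensor product if and
only if \(\limsup\theta_n\leq1\). In particular:
\begin{enumerate}
\item[(1)] If \(G'=r\overline G+\sqrt{1-r^2}\,G''\), with \(r\in[-1,1]\) and an
independent GUE tuple \(G''\), the condition is \(dr^2\leq1\).
\item[(2)] If \(n=n_1n_2\) with \(n_1\) fixed, and \(G_a'\) is the partial
transpose of \(G_a\) in the factor \(\mathbb C^{n_2}\), the condition is
\(d\leq n_1^2\).
\item[(3)] The condition holds whenever the mutual information between \(G\)
and \(G'\) is at most \(n^2/2\) nats.
\end{enumerate}
\end{corollary}

\begin{corollary}[The same Haar unitaries on every leg]\label{cor:haar}
Let \(g\mapsto U_g\) be the representation of the free group \(\mathbb F_d\)
given by \(d\) independent Haar unitaries of size \(n\). Then
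\((g_1,\ldots,g_k)\mapsto U_{g_1}\otimes\cdots\otimes U_{g_k}\) converges
strongly in probability to the regular representation of \((\mathbb F_d)^k\).
\end{corollary}

\subsection{Scope of the assumptions}

The parameters \(v\), \(R\) and \(\Delta\) concern one leg at a time. Apart from
the structure (G) or (S), admissibility therefore places no restriction on the
coupling. It allows band matrices, sparse matrices and dependent entries.

Some joint structure is needed. Take a GUE tuple \(G\) with \(d\geq2\) and an
independent Haar unitary \(U\), and set \(G'=U\overline GU^*\). The
cross-covariances tend to zero in norm. Yet the pair is unitarily equivalent to
\((G,\overline G)\), for which strong convergence fails by
Corollary~\ref{cor:gaussian}. This pair is not jointly Gaussian.

The fourth moment in Theorem~\ref{thm:iid}(1) cannot be weakened, since that
assertion includes the almost-sure limit of \(\|X_{\ell,\kappa}\|\); see
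\cite{bsy,xiang-zhang}.

\section{Normal ordering on low chaos}\label{sec:normal}

\subsection{Creation and annihilation parts}

In both cases of Definition~\ref{def:model}, we may write
\[
 H_{\ell,a}=\sum_iA_{\ell,a,i}\chi_i,
\]
where the \(A_{\ell,a,i}\) are deterministic self-adjoint matrices and the
\(\chi_i\) are finitely many real, centered, orthonormal random variables. We
define operators \(\partial_i\) and \(\mathcal N\) on \(L^2(\mathbb P)\) as
follows.

In case (G), take the \(\chi_i\) to be independent standard Gaussians that
generate the probability space. Let \(\partial_i\) be differentiation in
\(\chi_i\), and put \(\mathcal N=\sum_i\partial_i^*\partial_i\). Then
\(\chi_i=\partial_i+\partial_i^*\) and \([\partial_i,\partial_j^*]=\delta_{ij}\).

In case (S), work on the product of the probability spaces of the \(Z_\alpha\).
Choose the \(\chi_i\) in blocks \(I_\alpha\), each an orthonormal basis for the
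span of the real and imaginary parts of the entries of \(Z_\alpha\). Let
\(E_\alpha\) be expectation in coordinate \(\alpha\), and put
\(Q_\alpha=1-E_\alpha\) and \(\mathcal N=\sum_\alpha Q_\alpha\). For
\(i\in I_\alpha\), set \(\partial_if=E_\alpha(\chi_if)\). Operators from
different blocks commute. Within block \(\alpha\),
\[
 \partial_i\partial_j=0,\qquad
 \partial_i\partial_j^*=\delta_{ij}E_\alpha,\qquad
 \sum_{i\in I_\alpha}\partial_i^*\partial_i\leq Q_\alpha.
\]

We call the eigenvalue of \(\mathcal N\) the \emph{level}. Random matrices act
by multiplication on the random vectors of finite level in
\(\mathbb C^q\otimes(\mathbb C^n)^{\otimes k}\otimes L^2(\mathbb P)\), and each
\(H_{\ell,a}\) changes the level by at most one. Write \(\|T\|_N\) for the norm
of \(T\) restricted to vectors of level at most \(N\). The column
\(D=(\partial_i)_i\) lowers the level by one and satisfies
\(D^*D\leq\mathcal N\). Hence
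\begin{equation}\label{eq:D}
 \|D\|_N\leq\sqrt N,\qquad\|D^*\|_N\leq\sqrt{N+1}.
\end{equation}
The creation and annihilation parts are
\[
 H_{\ell,a}^+=\sum_iA_{\ell,a,i}\otimes\partial_i^*,
 \qquad H_{\ell,a}^-=\sum_iA_{\ell,a,i}\otimes\partial_i.
\]
Creation parts on different legs commute, as do annihilation parts on
different legs. The self-adjoint matrix
\(\eta^{\ell\ell'}_{ab}=\sum_iA_{\ell,a,i}\otimes A_{\ell',b,i}\) commutes with
all of these operators on the remaining legs.

The block matrix \((A_{\ell,a,i})_{a,i}\), multiplied by its adjoint, equals
\((\E[H_{\ell,a}H_{\ell,b}])_{a,b}\). Its norm is therefore at most
\((1+d\Delta)^{1/2}\). Factoring through the index \(i\) gives
\begin{equation}\label{eq:eta-block}
 \|\eta^{\ell\ell'}_{ab}\|\leq1+\Delta,\qquad
 \|(\eta^{\ell\ell'}_{ab})_{a,b}\|\leq1+d\Delta,\qquad
 \|(\eta^{\ell\ell'}_{ab})_{b,a}\|\leq1+d\Delta.
\end{equation}

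\subsection{The approximate relations}

\begin{lemma}[Crossing estimate]\label{lem:crossing}
Let \((A_i)\) and \((B_i)\) be the coefficients of two matrices on the same leg.
The block matrix \(T\) with entry \(A_iB_j\) in row \(j\) and column \(i\)
satisfies \(\|T\|\leq v^2\).
\end{lemma}

\begin{proof}
The definition of \(v\) and its dual form read
\[
 \sum_j|\Tr(B_jM)|^2\leq v^2\|M\|_{\HS}^2,
 \qquad
 \Bigl\|\sum_it_iA_i\Bigr\|_{\HS}^2\leq v^2\sum_i|t_i|^2.
\]
Let \(x=(x_i)\) with \(x_i\in\mathbb C^n\). The \(r\)th coordinate of
\((Tx)_j=\sum_iA_iB_jx_i\) is \(\Tr(B_jM_r)\), where
\(M_r=\sum_ix_ie_r^*A_i\). Consequently
\[
 \|Tx\|^2\leq v^2\sum_r\|M_r\|_{\HS}^2
 =v^2\sum_{t=1}^n\Bigl\|\sum_ix_i(t)A_i\Bigr\|_{\HS}^2\leq v^4\|x\|^2.
 \qedhere
\]
\end{proof}

For \(N\geq1\), put
\[
 \varepsilon_N=\Delta+N(v^2+R).
\]

\begin{lemma}[Approximate relations]\label{lem:relations}
Assume \(\Delta,v,R\leq1\), and let \(\ell,\ell',\ell''\) be distinct legs. Each
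of the following operators has \(\|\cdot\|_N\) at most \(2\varepsilon_N\):
\begin{enumerate}
\item[(i)] \(H_{\ell,a}-H_{\ell,a}^+-H_{\ell,a}^-\);
\item[(ii)] \(H_{\ell,a}^-H_{\ell,b}^+-\delta_{ab}\);
\item[(iii)] \([H_{\ell,a}^-,H_{\ell',b}^+]-\eta^{\ell\ell'}_{ab}\);
\item[(iv)] \(\eta^{\ell\ell'}_{ab}H_{\ell,a'}^+\) and
\(H_{\ell,a'}^-\eta^{\ell\ell'}_{ab}\);
\item[(v)] \(\eta^{\ell\ell'}_{ab}\eta^{\ell\ell''}_{a'b'}\).
\end{enumerate}
Moreover, if \(x\) is a deterministic unit vector and \(\zeta\) has level at most
\(N\), then the pointwise inner product satisfies
\begin{equation}\label{eq:bra}
 \|\langle x,H_{\ell,a}^+\zeta\rangle\|_{L^2(\mathbb P)}
 \leq v\sqrt{N+1}\,\|\zeta\|.
\end{equation}
\end{lemma}

\begin{proof}
We first prove (i)--(iii) in case (S). Suppose that \(T_\alpha\) acts only on
the matrix indices and on coordinate \(\alpha\). Then
\begin{equation}\label{eq:diagonal}
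 \Bigl\|\sum_\alpha Q_\alpha T_\alpha Q_\alpha\Bigr\|_N
 \leq N\max_\alpha\|T_\alpha\|.
\end{equation}
Indeed, the sum preserves each joint eigenspace of the \(Q_\alpha\), and on such
a space of level at most \(N\) it has at most \(N\) nonzero terms.

Centering gives \(H_{\ell,a}^+=\sum_\alpha Z_{\ell,a,\alpha}E_\alpha\). The
operator in (i) is therefore \(\sum_\alpha Q_\alpha Z_{\ell,a,\alpha}Q_\alpha\),
and \eqref{eq:diagonal} bounds it by \(NR\). Next,
\[
 H_{\ell,a}^-H_{\ell,b}^+=\E[H_{\ell,a}H_{\ell,b}]
 -\sum_\alpha\E[Z_{\ell,a,\alpha}Z_{\ell,b,\alpha}]Q_\alpha+D^*T'D.
\]
Here \(T'\) is the matrix of Lemma~\ref{lem:crossing} with its diagonal blocks
\(I_\alpha\times I_\alpha\) removed, so \(\|T'\|\leq2v^2\). This bounds (ii) by
\(\Delta+NR^2+2Nv^2\). For (iii), abbreviate the summands on the two legs by
\(Z_\alpha\) and \(Z_\alpha'\). Only equal blocks contribute, and
\[
 [H_{\ell,a}^-,H_{\ell',b}^+]=\eta^{\ell\ell'}_{ab}
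 -\sum_\alpha Q_\alpha\bigl(\E[Z_\alpha\otimes Z_\alpha']
 +Z_\alpha'E_\alpha Z_\alpha\bigr)Q_\alpha.
\]
The error is at most \(2NR^2\). In case (G), the operators (i) and (iii) vanish,
and \(H_{\ell,a}^-H_{\ell,b}^+=\E[H_{\ell,a}H_{\ell,b}]+D^*TD\).

The remaining estimates are the same in both cases. Operators on different legs
commute, so
\[
 \eta^{\ell\ell'}_{ab}H_{\ell,a'}^+
 =\sum_{i,j}\partial_j^*\,(A_{\ell,a,i}A_{\ell,a',j})\,A_{\ell',b,i}.
\]
This is the product of \(D^*\), a matrix as in Lemma~\ref{lem:crossing}, and the
column \((A_{\ell',b,i})_i\), whose norm is at most \(\sqrt2\). We obtain the
bound \(\sqrt{2(N+1)}\,v^2\leq2Nv^2\). Taking adjoints gives the second part of
(iv). Replacing \(D^*\) by the row \((A_{\ell'',b',j})_j\) bounds (v) by \(2v^2\).

Finally, \(\langle x,H_{\ell,a}^+\zeta\rangle
=\sum_i\partial_i^*\Tr(A_{\ell,a,i}M)\), where the random matrix \(M\) is the
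partial trace of \(\zeta x^*\) onto leg \(\ell\). A partial trace contracts the
trace norm, so \(\E\|M\|_{\HS}^2\leq\|\zeta\|^2\). Now \eqref{eq:bra} follows
from \eqref{eq:D} and the definition of \(v\).
\end{proof}

\subsection{The normal-ordering formula}

For a word \(u=a_1\cdots a_j\), put
\(H_{\ell,u}^\pm=H_{\ell,a_1}^\pm\cdots H_{\ell,a_j}^\pm\), and for a tuple of
words put \(H_\bu^\pm=\prod_\ell H_{\ell,u_\ell}^\pm\). For words
\(c=a_1\cdots a_t\) and \(c'=b_1\cdots b_t\) of equal length, put
\begin{equation}\label{eq:ladder}
 \eta^{\ell\ell'}_{c,c'}
 =\eta^{\ell\ell'}_{a_1b_1}\cdots\eta^{\ell\ell'}_{a_tb_t}.
\end{equation}
We use the same notation for any family indexed by pairs of letters.

A \emph{splitting} of \(\bw\) consists of a partial matching \(\pi\) of the legs
and a factorization \(\bw=\bu\bc\bz\) with two properties: \(c_\ell\) is empty
if \(\ell\) is unmatched, and \(|c_\ell|=|c_{\ell'}|\geq1\) if
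\(\{\ell,\ell'\}\in\pi\). Define
\begin{equation}\label{eq:normal}
 \mathcal W_\bw=\sum_{\text{splittings of }\bw}H_\bu^+\,\eta_{\pi,\bc}\,H_\bz^-,
 \qquad
 \eta_{\pi,\bc}=\prod_{\{\ell,\ell'\}\in\pi}\eta^{\ell\ell'}_{c_\ell,c_{\ell'}}.
\end{equation}

\begin{proposition}[Normal ordering]\label{prop:normal}
If \(\varepsilon_N\leq1\) and \(\bw\) has total length at most \(m\), then
\[
 \|W_\bw(H)-\mathcal W_\bw\|_N\leq C\varepsilon_N,\qquad C=C(k,d,m).
\]
\end{proposition}

\begin{proof}
All vectors below have level at most \(N+m\), and
\(\varepsilon_{N+m}\leq(m+1)\varepsilon_N\). By \eqref{eq:eta-block} and
Lemma~\ref{lem:relations}(i)--(ii), every factor is bounded by a constant on
those levels. Each use of a relation inside a product therefore costs
\(O(\varepsilon_N)\). By induction on the total length, it suffices to show that
\(\mathcal W\) satisfies the recursion \eqref{eq:recursion} up to such errors.
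By symmetry we consider leg \(1\), and multiply \eqref{eq:normal} on the left by
\(H_{1,a}^++H_{1,a}^-\). Write \(a\bw=(aw_1,w_2,\ldots,w_k)\).

Multiplication by \(H_{1,a}^+\) gives exactly the splittings of \(a\bw\) in which
\(u_1\) is nonempty.

Now apply \(H_{1,a}^-\) to a term with \(u_1\) nonempty. By (ii), it deletes the
first letter of \(u_1\) if that letter is \(a\), and gives a negligible term
otherwise. These contributions form the second term of \eqref{eq:recursion}.

It remains to apply \(H_{1,a}^-\) to a term with \(u_1\) empty. Move it to the
right through \(H_\bu^+\). By (iii), each commutator replaces a letter \(b\) of
some \(u_\ell\) by \(\eta^{1\ell}_{ab}\). By (iv), the result is negligible
unless \(b\) is the last letter of \(u_\ell\). In that case
\(\eta^{1\ell}_{ab}\) commutes with the remaining creation parts on its right
and reaches \(\eta_{\pi,\bc}\). By (v), the product is negligible unless \(1\)
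and \(\ell\) are both unmatched or are matched to each other. In the surviving
terms, \(c_1\) becomes \(ac_1\), \(c_\ell\) becomes \(bc_\ell\), and \(u_\ell\)
loses its last letter. This produces, once each, the splittings of \(a\bw\) with
\(u_1\) empty and \(c_1\) nonempty.

In the term without a commutator, \(H_{1,a}^-\) itself reaches
\(\eta_{\pi,\bc}\). If leg \(1\) is matched, the term is negligible by (iv).
Otherwise \(H_{1,a}^-\) commutes with \(\eta_{\pi,\bc}\) and becomes the first
letter of \(z_1\). This gives the splittings of \(a\bw\) with \(u_1\) and \(c_1\)
both empty, and completes the recursion.
\end{proof}

The argument is algebraic. For bounded operators with the same commutation
properties for which the expressions (i)--(v) vanish, it proves that
\(W_\bw\) equals the sum \eqref{eq:normal} exactly.

Let \(\Phi(W_\bw)\) be the sum of the terms of \eqref{eq:normal} in which \(\bu\)
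and \(\bz\) are empty, and put \(\Phi(y)=\sum_\bw y_\bw\otimes\Phi(W_\bw)\). This
is a deterministic matrix. If all words outside legs \(\ell,\ell'\) are empty,
then
\begin{equation}\label{eq:Phi}
 \Phi(W_\bw)=
 \begin{cases}
 \eta^{\ell\ell'}_{w_\ell,w_{\ell'}}&\text{if }|w_\ell|=|w_{\ell'}|,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}

\begin{lemma}[Matrix elements]\label{lem:elements}
If \(\varepsilon_1\leq1\), \(y\) has degree at most \(m\), and \(x,x'\) are
deterministic unit vectors, then
\[
 \|\langle x',(y(H)-\Phi(y))x\rangle\|_{L^2(\mathbb P)}
 \leq C(k,d,m)(\Delta+v+R)\|y(s)\|.
\]
For every admissible sequence and every \(y\in\mathcal P^{\otimes k}\), one has
\(\trn y(H)\to\tau^{\otimes k}(y(s))\) in probability.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:normal} to the constant vector \(x\), which has level
zero. Terms with an annihilation part vanish. Terms that start with a creation
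part contribute \(O(v)\), by \eqref{eq:bra}. The coefficients \(y_\bw\) are
bounded by Lemma~\ref{lem:flat}. This proves the estimate.

Averaging over \(x=x'\) in an orthonormal basis gives
\(\trn W_w(H_\ell)\to0\) for every nonempty word \(w\). Traces factor over the
legs, and the last assertion follows.
\end{proof}

\section{The norm bounds}\label{sec:bounds}

\subsection{The upper bound}

Put \(\Theta=\max(1,\theta)\).

\begin{proposition}[A Haagerup inequality for dependent legs]\label{prop:haagerup}
If \(\varepsilon_N\leq1\) and \(y\) has degree at most \(m\), then, for every
coefficient dimension,
\[
 \|y(H)\|_N\leq
 \bigl(2^kk!\,(m+1)^{3k}+C(k,d,m)\varepsilon_N\bigr)\Theta^{m/4}\|y(s)\|.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:normal} and Lemma~\ref{lem:flat}, we may replace
\(y(H)\) by \(\sum_\bw y_\bw\otimes\mathcal W_\bw\). Group the terms by the
matching \(\pi\) and the lengths \(|\bu|=\bi\), \(|\bc|=\bt\), \(|\bz|=\bj\).
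There are at most \(k!\,(m+1)^{3k}\) groups. Each is the product of the row
\((H_\bu^+)_{|\bu|=\bi}\), the deterministic matrix
\begin{equation}\label{eq:middle}
 \sum_{|\bc|=\bt}Y_\bc\otimes\eta_{\pi,\bc},
 \qquad Y_\bc=(y_{\bu\bc\bz})_{|\bu|=\bi,\ |\bz|=\bj},
\end{equation}
and the column \((H_\bz^-)_{|\bz|=\bj}\).

By Lemma~\ref{lem:relations}(ii), each one-letter row \((H_{\ell,a}^+)_a\) has
norm at most \(1+C\varepsilon_N\) on levels up to \(N+m\). The row
\((H_\bu^+)\) is a product of at most \(m\) amplifications of such rows. The
column is the adjoint of such a product, after reversal of words. Both
therefore have norm at most \(1+C\varepsilon_N\) on the relevant levels.

We estimate \eqref{eq:middle} by \eqref{eq:CS}. Stacking the \(Y_\bc\) in a
column gives the flattening \(y[\bi+\bt,\bj]\). Placing them in a row gives
\(y[\bi,\bt+\bj]\). By \eqref{eq:ladder},
\[
 \sum_{|\bc|=\bt}\eta_{\pi,\bc}\otimes\overline{\eta_{\pi,\bc}}
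 =\prod_{\{\ell,\ell'\}\in\pi}
 \Bigl(\sum_{a,b}\eta^{\ell\ell'}_{ab}\otimes
 \overline{\eta^{\ell\ell'}_{ab}}\Bigr)^{t_\ell}.
\]
The exponents add up to at most \(m/2\), so this operator has norm at most
\(\Theta^{m/2}\). Thus \eqref{eq:middle} has norm at most
\(\Theta^{m/4}\|y\|_{\fl}\leq2^k\Theta^{m/4}\|y(s)\|\).
\end{proof}

Bounds on low levels control the norm of the random matrix itself. Let \(A\) be
a random matrix of size \(L\) such that \(A\) and \(A^*\) raise the level by at
most \(m\). Suppose that \(\|A\|_N,\|A^*\|_N\leq t\), where \(t>0\) and
\(N\geq2mr\). Applying \((A^*A)^r\) to the constant basis vectors gives
\(\E\Tr(A^*A)^r\leq Lt^{2r}\). By Markov's inequality,
\begin{equation}\label{eq:markov}
 \mathbb P\{\|A\|>(1+\gamma)t\}\leq L(1+\gamma)^{-2r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(1)]
We may assume \(\gamma\leq1\) and \(\|P(s)\|=1\). Choose an integer \(p\) with
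\[
 2^kk!\,(2pm+1)^{3k}+1\leq(1+\gamma)^{2p}.
\]
Then choose \(\varepsilon_*\in(0,1]\) so that
\(C(k,d,2pm)\varepsilon_*\leq1\) in Proposition~\ref{prop:haagerup}. Suppose that
\(\varepsilon_N\leq\varepsilon_*\), and let \(\zeta\) be a unit vector of level at
most \(N\). Jensen's inequality for the spectral measure of \(P(H)^*P(H)\) gives
\[
 \|P(H)\zeta\|^{2p}\leq\langle\zeta,(P^*P)^p(H)\zeta\rangle
 \leq(1+\gamma)^{2p}\Theta^{pm/2}.
\]
Hence \(\|P(H)\|_N\leq(1+\gamma)\Theta^{m/4}\), and the same holds for \(P^*\).

Assume \(\Delta\leq\varepsilon_*/2\), and set
\(r=\lfloor\varepsilon_*/(4m(v^2+R))\rfloor\) and \(N=2mr\). If \(r\geq1\), then
\(\varepsilon_N\leq\varepsilon_*\), and \eqref{eq:markov} yields
\[
 \mathbb P\{\|P(H)\|>(1+\gamma)^2\Theta^{m/4}\}
 \leq qn^k(1+\gamma)^{-2r}\leq4qn^ke^{-c/(v^2+R)}.
\]
These inequalities also hold when \(r=0\). Replacing \(\gamma\) by \(\gamma/3\)
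finishes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proposition}[The tensor norm is a lower bound]\label{prop:lower}
For every admissible sequence, all polynomials \(P_n\) of bounded degree, and
every \(\gamma>0\),
\[
 \mathbb P\{\|P_n(H)\|\geq(1-\gamma)\|P_n(s)\|\}\longrightarrow1.
\]
No condition on \(\theta_n\) or \(q_n\) is needed.
\end{proposition}

\begin{proof}
Fix \(m\). Let \(V\) map the range of \(\Pi_m\) into
\(L^2(M_n^{\otimes k},\trn)\) by \(Ve_\bu=W_\bu(H)\), and let matrices act on
the latter space by left multiplication. The trace convergence in
Lemma~\ref{lem:elements} shows that, in probability,
\[
 V^*V\to I,\qquad V^*W_\bw(H)V\to\Pi_mW_\bw(s)\Pi_m.
\]
These matrices have fixed size. By Lemma~\ref{lem:flat}, every \(y\) of degree
at most \(m\) therefore satisfies
\[
 \|y(H)\|\geq\bigl(2^{-k}(m+1)^{-2k}-o_{\mathbb P}(1)\bigr)\|y(s)\|,
\]
with an error independent of \(y\) and of its coefficient dimension. Apply this
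to \(y=(P_n^*P_n)^p\) and take \(2p\)th roots. The resulting constant tends to
one as \(p\to\infty\).
\end{proof}

\section{Beyond the threshold}\label{sec:beyond}

\subsection{Compressing the cross-covariance}

We would like to use the matrices \(\overline{\eta_{w,w'}}\) as coefficients of a
test polynomial. Their row and column norms are not controlled by \(\theta\)
alone, uniformly in the dimension. A compression supplies this control.

\begin{lemma}[Localization]\label{lem:localization}
Let \((\eta_i)\) be self-adjoint matrices with \(\sum_i\eta_i^2\leq LI\), where
\(L>0\), and let \(\gamma>0\). There is a subspace on which the compressions
\(M_i\) of the \(\eta_i\) satisfy
\[
 \theta(M)\geq\theta(\eta)-\gamma,
 \qquad
 \Bigl\|\sum_{i_1,\ldots,i_j}M_{i_1}\cdots M_{i_j}M_{i_j}\cdots M_{i_1}\Bigr\|
 \leq e^{2L/\gamma}\theta(\eta)^j\quad(j\geq1).
\]
\end{lemma}

\begin{proof}
Write \(\theta=\theta(\eta)\). The map \(\Lambda(T)=\sum_i\eta_iT\eta_i\) is
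self-adjoint on Hilbert--Schmidt space, has norm \(\theta\), and preserves
positivity. The Perron--Frobenius theorem for the positive semidefinite cone
gives \(T\geq0\) with \(\Lambda(T)=\theta T\) and \(\Tr T^2=1\). Work in an
eigenbasis of \(T\), with eigenvalues \(t_x\), and put
\(c_{xy}=\sum_i|\eta_i(x,y)|^2\). Then
\[
 c_{xy}=c_{yx},\qquad\sum_yc_{xy}\leq L,\qquad\sum_{x,y}c_{xy}t_xt_y=\theta.
\]

Cut \(\mathbb R\) into intervals of length \(h=2L/\gamma\), with a uniformly
random shift. Group the indices with \(t_x>0\) by the interval containing
\(\log t_x\). Two indices are separated with probability at most
\(|\log(t_x/t_y)|/h\). Since
\(t_xt_y|\log(t_x/t_y)|\leq t_x^2+t_y^2\), the separated pairs carry expected
weight at most \(2L/h=\gamma\) in the last sum. Because \(\sum_xt_x^2=1\), some
shift has a nonempty group \(B\) with
\[
 \sum_{x,y\in B}c_{xy}t_xt_y\geq(\theta-\gamma)\sum_{x\in B}t_x^2.
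\]

Compress to the coordinates in \(B\). Let \(T_B\) be the compression of \(T\),
and put \(\Lambda_B(\cdot)=\sum_iM_i(\cdot)M_i\). The last display says that the
Rayleigh quotient of \(\Lambda_B\) at \(T_B\) is at least \(\theta-\gamma\).
Positivity gives \(\Lambda_B(T_B)\leq\theta T_B\). Also
\(tI\leq T_B\leq e^htI\) for some \(t>0\). Hence
\(\Lambda_B^j(I)\leq e^h\theta^jI\).
\end{proof}

\subsection{Necessity of the condition}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(2)]
For each \(n\), choose two legs that attain \(\theta_n\), and discard the others.
For large \(n\), \eqref{eq:eta-block} gives \(\sum_{a,b}\eta_{ab}^2\leq4d^2I\).
Choose \(\gamma\in(0,1/2)\) so small that
\((\theta_\infty-2\gamma)^2>\beta\theta_\infty\). Let \((M_{ab})\) be the
compression from Lemma~\ref{lem:localization}, written in an orthonormal basis,
and put \(K=e^{8d^2/\gamma}\). Define
\begin{equation}\label{eq:test}
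 P_n=\sum_{|w|=|w'|=t}\overline{M_{w,w'}}\otimes W_w\otimes W_{w'}.
\end{equation}
Its degree is \(m=2t\), and its coefficient dimension is at most \(n^2\).

By \eqref{eq:Phi},
\(\Phi(P_n)=(\sum_{a,b}\overline{M_{ab}}\otimes\eta_{ab})^t\). The matrix in
parentheses is self-adjoint, and compressing its second factor shows that its
norm is at least \(\theta(M)\). Therefore
\begin{equation}\label{eq:test-lower}
 \|\Phi(P_n)\|\geq\theta(M)^t\geq(\theta_n-2\gamma)^t.
\end{equation}

Consider a flattening in which the first \(i\) letters of \(w\) and the first
\(i'\) letters of \(w'\) index the rows. It is a product of \(t\) factors, one
for each position in the words. The first \(\min(i,i')\) factors together form
a column of products of the \(\overline{M_{ab}}\). The last \(t-\max(i,i')\)
factors form a row of such products. By Lemma~\ref{lem:localization}, a row or
column of products of length \(j\) has norm at most \((K\theta_n^j)^{1/2}\).
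Each factor in between is an amplification of
\((\overline{M_{ab}})_{a,b}\) or of \((\overline{M_{ab}})_{b,a}\). By
\eqref{eq:eta-block}, its norm is at most \(1+d\Delta_n\), which is at most
\(\theta_n^{1/2}\) for large \(n\). Lemma~\ref{lem:flat}, with two legs, now gives
\begin{equation}\label{eq:test-upper}
 \|P_n(s)\|\leq K(2t+1)^4\theta_n^{t/2}.
\end{equation}

The constant \(K\) depends on neither \(n\) nor \(t\). For each sufficiently large
\(t\), it follows that \(\|\Phi(P_n)\|\geq2\beta^{t/2}\|P_n(s)\|\) for all large
\(n\). Apply Lemma~\ref{lem:elements} to unit vectors that attain the norm of
\(\Phi(P_n)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:growth}(1) and Proposition~\ref{prop:lower} show that (1)
implies (2). Admissibility shows that (2) implies (3). The sequence
\(\theta_n\) is bounded by \eqref{eq:eta-block}. If (1) fails, it has a
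subsequence converging to some \(\theta_\infty>1\), along which
Theorem~\ref{thm:growth}(2) contradicts (3). Condition (2) and the trace
convergence in Lemma~\ref{lem:elements} give (4).

Suppose finally that the sequence is dense and that
\(\theta_n\to\theta_\infty>1\) along a subsequence. Keep the notation of the
preceding proof, and write \(\eta_{ab}=\sum_iA_i\otimes B_i\). The Gram matrix
\((\Tr A_iA_j)\) has norm at most \(v_n^2\), so for large \(n\)
\[
 \|\eta_{ab}\|_{\HS}^2=\sum_{i,j}\Tr(A_iA_j)\Tr(B_iB_j)
 \leq v_n^2\sum_i\Tr B_i^2\leq2nv_n^2=O(1).
\]
Put \(\epsilon=\gamma/(8d^2)\). Consider the span of all eigenvectors of the
\(\eta_{ab}\) whose eigenvalues have modulus greater than \(\epsilon\). Its
dimension is bounded by some \(q_0\) independent of \(n\). Compression to this
span changes each \(\eta_{ab}\) by at most \(2\epsilon\) in norm, so it lowers
\(\theta(\eta)\) by at most \(\gamma\).

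Apply Lemma~\ref{lem:localization} after this compression. Then
\eqref{eq:test-lower} and \eqref{eq:test-upper} still hold, and \(P_n\) has
coefficient dimension at most \(q_0\), whatever the value of \(t\). Some matrix
entry \(y_n\in\mathcal P^{\otimes2}\) of \(P_n\) satisfies
\[
 \|\Phi(y_n)\|\geq\|\Phi(P_n)\|/q_0,\qquad\|y_n(s)\|\leq\|P_n(s)\|.
\]
Fix \(t\) so large that \(\|\Phi(y_n)\|\geq3\|y_n(s)\|\) for large \(n\), and
normalize so that \(\|y_n(s)\|=1\). Along a further subsequence, the two legs
are fixed and the coefficients of \(y_n\) converge to those of a polynomial
\(y\). Then \(\|y(s)\|=1\) and \(\|\Phi(y)\|\geq3-o(1)\). By
Lemma~\ref{lem:elements}, \(\|y(H)\|\geq2\) with probability tending to one
along this subsequence. Thus (4) fails.
\end{proof}

\subsection{The rank-one limit}

We work under the hypotheses of Theorem~\ref{thm:rank-one}. The bound
\(\|\rho\|\leq1\) follows from \eqref{eq:eta-block}. Define a linear functional
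on \(\mathcal P^{\otimes2}\) by
\[
 \varphi(W_w\otimes W_{w'})=
 \begin{cases}\rho_{w,w'}&\text{if }|w|=|w'|,\\0&\text{otherwise.}\end{cases}
\]
Let \(x_n\) be a unit vector in the range of \(p_n\). By
Lemma~\ref{lem:elements} and \eqref{eq:Phi},
\begin{equation}\label{eq:state}
 \langle x_n,y(H)x_n\rangle\longrightarrow\varphi(y)\qquad\text{in probability}.
\end{equation}

An \emph{exact system} consists of bounded operators \(T_{\ell,a}^+\), their
adjoints \(T_{\ell,a}^-\), and a projection \(p\), such that
\[
 T_{\ell,a}^-T_{\ell,b}^+=\delta_{ab},\qquad
 [T_{1,a}^+,T_{2,b}^+]=0,\qquad
 [T_{1,a}^-,T_{2,b}^+]=\rho_{ab}p,\qquad
 pT_{\ell,a}^+=0.
\]
For \(T=T^++T^-\), formula \eqref{eq:normal} holds exactly, with
\(\eta_{ab}=\rho_{ab}p\). It has three consequences.
\begin{enumerate}
\item[(a)] One has \(p\,y(T)p=\varphi(y)p\).
\item[(b)] The operators \(W_\bw(T)p\) and the operators \(T_\bw^+p\) have the
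same linear span. Indeed, \(W_\bw(T)p-T_\bw^+p\) is a combination of operators
\(T_\bu^+p\) with shorter words.
\item[(c)] If \(y\) has degree \(m\), the terms of \(y(T)\) with empty matching
have a sum of norm at most \(4(m+1)^4\|y(s)\|\). This follows from the
row--column factorization and Lemma~\ref{lem:flat}.
\end{enumerate}

The operators \(S^\pm\) and the vacuum projection \(p_\Omega\) form an exact
system. In particular, \(\varphi(y)=\langle\Omega,y(S)\Omega\rangle\). In this
system the terms with nonempty matching have finite rank. Applying (c) to
\((y^*y)^j\), taking roots, and letting \(j\to\infty\) shows that the essential
norm of \(y(S)\) is at most \(\|y(s)\|\). Hence \(y(s)\mapsto y(S)\) extends to a
unital \(*\)-homomorphism into the Calkin algebra. This proves the assertion
about essential spectra.

\begin{proposition}[Polynomials with a finite-rank term]\label{prop:finite-rank}
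Let \(y,g_1,\ldots,g_J\in\mathcal P^{\otimes2}\), and put
\[
 A_n=y(H)-\sum_jg_j(H)p_ng_j(H)^*,\qquad
 A=y(S)-\sum_jg_j(S)p_\Omega g_j(S)^*.
\]
Then \(\|A_n\|\leq\max\{\|y(s)\|,\|A\|\}+o_{\mathbb P}(1)\).
\end{proposition}

\begin{proof}
By admissibility, we can choose \(N_n\) with \(N_n/\log n\to\infty\) and
\(\varepsilon_{N_n}\to0\). The adjoint of \(A_n\) has the same form as \(A_n\).
In view of \eqref{eq:markov}, it suffices to prove
\begin{equation}\label{eq:low-limit}
 \limsup_n\|A_n\|_{N_n}\leq\max\{\|y(s)\|,\|A\|\}.
\end{equation}
Take a free ultrafilter along which the upper limit is attained. In the Hilbert
space ultraproduct, let \(\mathcal H\) be the closure of the classes of bounded
sequences \((\zeta_n)\) whose levels are at most \(N_n+O(1)\). By
Lemma~\ref{lem:relations}, including \eqref{eq:bra}, the operators \(H^\pm\) and
\(p_n\) induce an exact system \((T^\pm,p)\) on \(\mathcal H\), and \(H\) induces
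\(T\). The left side of \eqref{eq:low-limit} is at most the norm of the operator
\(\widetilde A\) induced by \(A_n\).

Let \(\mathcal H_1\) be the closed span of the subspaces \(g(T)p\mathcal H\), for
\(g\in\mathcal P^{\otimes2}\). It reduces \(T\) and \(p\). By (a), the map
\(g(S)\Omega\otimes\zeta\mapsto g(T)\zeta\) is a unitary from
\(\mathcal F_\rho\otimes p\mathcal H\) onto \(\mathcal H_1\). It carries
\(A\otimes I\) to the restriction of \(\widetilde A\).

On \(\mathcal H_1^\perp\) we have \(p=0\), so \(\widetilde A=y(T)\) there. By (b),
every operator \(pT_\bz^-\) vanishes on \(\mathcal H_1^\perp\). Only the terms
with empty matching therefore act on this space. Applying (c) to
\((y^*y)^j\) and taking roots bounds the restriction of \(y(T)\) by
\(\|y(s)\|\). This proves \eqref{eq:low-limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank-one}]
The upper bound in (1) is Proposition~\ref{prop:finite-rank} with \(J=0\). The
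lower bound \(\|P(s)\|\) is Proposition~\ref{prop:lower}. If
\(g(S)\Omega\neq0\), then \eqref{eq:state} gives
\[
 \|P(H)\|\geq\frac{\|P(H)g(H)x_n\|}{\|g(H)x_n\|}
 \longrightarrow\frac{\|P(S)g(S)\Omega\|}{\|g(S)\Omega\|}.
\]
The supremum of the right side over \(g\) is \(\|P(S)\|\). This proves (1).

For (2), write \(\lambda_i\) for the \(i\)th largest eigenvalue. We first show
that, for every \(i\) and every continuous \(f\geq0\) vanishing on
\(\spn(P(s))\),
\begin{equation}\label{eq:eigenvalues}
 \lambda_i\bigl(f(P(H))\bigr)\longrightarrow\lambda_i\bigl(f(P(S))\bigr)
 \qquad\text{in probability}.
\end{equation}
The operator \(f(P(S))\) is positive and compact. Given \(\gamma>0\), it lies
within \(\gamma\) of some \(F=\sum_{j\leq J}g_j(S)p_\Omega g_j(S)^*\). Put
\(F_n=\sum_jg_j(H)p_ng_j(H)^*\). Choose
\(L>\max\{\|P(s)\|,\|P(S)\|\}\), and a real polynomial \(h\) within \(\gamma\) of
\(f\) on \([-L,L]\). Part (1) and Proposition~\ref{prop:finite-rank}, with
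\(y=h(P)\), give
\[
 \|f(P(H))-F_n\|\leq3\gamma+o_{\mathbb P}(1).
\]
The nonzero eigenvalues of \(F_n\) are those of the \(J\times J\) Gram matrix of
the vectors \(g_j(H)x_n\). By \eqref{eq:state}, this matrix converges to the
Gram matrix of the vectors \(g_j(S)\Omega\). Weyl's inequality now proves
\eqref{eq:eigenvalues}.

If \(f\geq0\) vanishes near \(\spn(P(s))\), choose a continuous \(f_1\geq0\) that
vanishes on this spectrum and equals one on the support of \(f\). By
compactness, \(\lambda_i(f_1(P(S)))<1/2\) for some \(i\). By
\eqref{eq:eigenvalues}, the rank of \(f(P(H))\) is less than \(i\) with
probability tending to one, and the rank of \(f(P(S))\) is less than \(i\) as
well. Summing \eqref{eq:eigenvalues} over the first \(i\) eigenvalues gives
convergence of the trace. The general case follows by linearity.
\end{proof}

\section{Fourth moments and the classical ensembles}\label{sec:applications}

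\subsection{The i.i.d.\ model}

We follow the fixed-level truncation of~\cite{xiang-zhang}, with one change: the
truncated vector is corrected to have the original covariance. This keeps the
threshold parameter unchanged. The input is the Bai--Yin bound~\cite{bai-yin}.
It states that, for an infinite real i.i.d.\ array with mean zero, variance
\(\sigma^2\) and finite fourth moment, the \(n\times n\) corners have norm at
most \((2\sigma+o(1))\sqrt n\) almost surely.

\begin{lemma}[Truncation with fixed covariance]\label{lem:truncation}
In Theorem~\ref{thm:iid}, there are bounded centered functions \(\xi^{(K)}\) of
\(\xi\), with the same real covariance as \(\xi\), whose associated matrices
\(X^{(K)}\) have the following property. For every fixed polynomial \(P\), there
are deterministic numbers \(r_K\to0\) with
\[
 \limsup_{n\to\infty}\|P(X)-P(X^{(K)})\|\leq r_K\qquad\text{almost surely}.
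\]
\end{lemma}

\begin{proof}
Regard \(\xi\) as a real vector and write \(\xi=B\zeta\), where \(\zeta\) is a
linear function of \(\xi\) with identity covariance. Let \(\zeta_K\) be the
centered version of \(\zeta\one_{\{|\zeta|\leq K\}}\). Its covariance
\(\Sigma_K\) tends to \(I\). For large integers \(K\), put
\(\xi^{(K)}=B\Sigma_K^{-1/2}\zeta_K\). The difference \(\xi-\xi^{(K)}\) is
centered, has four moments, and tends to zero in \(L^2\).

Apply the Bai--Yin bound to real and imaginary parts. The upper limits of the
norms of \(X_{\ell,\kappa}\) and \(X^{(K)}_{\ell,\kappa}\) are at most \(4\). The
upper limit of the norm of their difference is at most
\(4\|\xi-\xi^{(K)}\|_{L^2}\). Replacing the factors of each monomial one at a
time gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let \(H\) consist of the Hermitian coordinates of \(X^{(K)}\). This is a model of
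type (S) with \(2d\) variables per leg and one summand for each position
\((i,j)\). We have \(R_n=O(n^{-1/2})\) for fixed \(K\). The other parameters
depend only on the covariance, so we compute them from \(X\). On each leg,
\[
 \E|\Tr(X_{\ell,\kappa}M)|^2=\frac{\|M\|_{\HS}^2}n,\qquad
 \E X_{\ell,\kappa}X_{\ell,\kappa}^*=\E X_{\ell,\kappa}^*X_{\ell,\kappa}=I,\qquad
 \E X_{\ell,\kappa}^2=\frac{\E\xi_{\ell,\kappa}^2}nI.
\]
Different colors on one leg are uncorrelated. Hence \(v_n^2\leq2/n\) and
\(\Delta_n\leq1/n\), and the sequence is admissible.

Let \(p_n\) project onto \(x_n=n^{-1/2}\sum_ie_i\otimes e_i\). Then
\[
 \E[X_{\ell,\kappa}\otimes X_{\ell',\lambda}]
 =\E[\xi_{\ell,\kappa}\xi_{\ell',\lambda}]\,p_n,
 \qquad
 \|\E[X_{\ell,\kappa}\otimes X_{\ell',\lambda}^*]\|\leq\frac1n,
\]
because the second expectation is a multiple of the tensor flip. The other two
combinations are the adjoints of these. The passage from \((X,X^*)\) to
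Hermitian coordinates is a unitary change of variables. Consequently
\begin{equation}\label{eq:iid-eta}
 \eta^{\ell\ell'}_{ab}=\rho^{\ell\ell'}_{ab}p_n+O(n^{-1}),
 \qquad
 \sum_{a,b}(\rho^{\ell\ell'}_{ab})^2
 =2\sum_{\kappa,\lambda}|\E[\xi_{\ell,\kappa}\xi_{\ell',\lambda}]|^2,
\end{equation}
where the real matrices \(\rho^{\ell\ell'}\) depend on neither \(n\) nor \(K\). In
particular, \(\theta_n\to\theta_\infty\).

Suppose \(\theta_\infty\leq1\). For fixed \(P\), \(K\) and \(\gamma\), the
probabilities in Theorem~\ref{thm:growth}(1) are \(O(n^ke^{-c\sqrt n})\). The
Borel--Cantelli lemma gives \(\limsup_n\|P(X^{(K)})\|\leq\|P(s)\|\) almost surely.
Lemma~\ref{lem:truncation} transfers this bound to \(X\). Each leg of \(X\) is a
tuple of independent i.i.d.\ matrices with four moments, so its normalized
traces converge almost surely to those of a free circular
family~\cite{xiang-zhang}. The proof of Proposition~\ref{prop:lower} uses only
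trace convergence, and it gives the reverse norm bound almost surely. Intersect
these events over all polynomials whose coefficient matrices have entries in
\(\mathbb Q+i\mathbb Q\). The coordinate matrices are bounded on the
intersection, so approximation of coefficients proves (1).

Suppose \(\theta_\infty>1\), and let \(\rho\) belong to a pair of legs attaining
the maximum. Put
\[
 P=\sum_{|w|=|w'|=t}\rho_{w,w'}W_w\otimes W_{w'}.
\]
The norm of each flattening is at most the Euclidean norm
\(\theta_\infty^{t/2}\) of the coefficients. Hence
\(\|P(s)\|\leq(2t+1)^4\theta_\infty^{t/2}\). By \eqref{eq:state},
\(\langle x_n,P(X^{(K)})x_n\rangle\to\theta_\infty^t\) in probability. Choose
\(t\) with \(\theta_\infty^{t/2}>3(2t+1)^4\), and then take \(K\) large in
Lemma~\ref{lem:truncation}. This proves (2).

For \(k=2\), Theorem~\ref{thm:rank-one} applies to every \(X^{(K)}\), with the
same \(\rho\). Continuous functional calculus is uniformly continuous on bounded
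sets of self-adjoint matrices, independently of their size. Thus
Lemma~\ref{lem:truncation} transfers both the norm limit and
\eqref{eq:eigenvalues} to \(X\). Convergence of the unnormalized traces follows
from \eqref{eq:eigenvalues} as before.
\end{proof}

\subsection{Gaussian and Haar matrices}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
A GUE tuple has \(\Delta=0\) and \(v^2=1/n\), so the dense case of
Theorem~\ref{thm:main} applies. Let \(F_n\) be the flip on
\(\mathbb C^n\otimes\mathbb C^n\), and let \(p_n\) be as above. Then
\(\E[G_a\otimes G_b]=\delta_{ab}F_n/n\), and transposing one factor of \(F_n/n\)
gives \(p_n\).

In (1), we have \(\eta_{ab}=\delta_{ab}rp_n\), so \(\theta_n=dr^2\). In (2),
partial transposition is an isometry of the Hermitian matrices, so \(G'\) is a
GUE tuple. Here \(\eta_{ab}=\delta_{ab}n_1^{-1}F_{n_1}\otimes p_{n_2}\), so
\(\theta_n=d/n_1^2\).

For (3), let \(r_j\) be the canonical correlations of the two Gaussian vectors.
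Expansion in an orthonormal basis of Hermitian matrices gives
\[
 \theta_n\leq\sum_{a,b}\|\eta_{ab}\|_{\HS}^2=\frac1{n^2}\sum_jr_j^2.
\]
The mutual information is \(-\frac12\sum_j\log(1-r_j^2)\), which is at least
\(\frac12\sum_jr_j^2\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
Put the same GUE tuple \(G\) on all legs. Then \(\theta_n=d/n^2\), so this family
converges strongly to the tensor product. We use the eigenvector coupling of
Collins and Male~\cite{collins-male}. Give \(G_a\) and \(U_a\) the same Haar
distributed eigenvectors, and match their eigenvalues in increasing order, with
arguments taken in \([0,2\pi)\). Let \(\Psi\) be the semicircle distribution
function. Both empirical distribution functions converge uniformly in
probability, so
\[
 \|U_a-e^{2\pi i\Psi(G_a)}\|\longrightarrow0\qquad\text{in probability}.
\]
Strong convergence passes to continuous functions by polynomial approximation.
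The elements \(e^{2\pi i\Psi(s_a)}\) are free Haar unitaries. Since
\(\tau^{\otimes k}\) is faithful, their copies on the \(k\) legs generate the
reduced \(C^*\)-algebra of \((\mathbb F_d)^k\).
\end{proof}

\section{Discussion}\label{sec:discussion}

Within the models of Definition~\ref{def:model}, one number computed from second
moments decides whether dependence between legs is visible to bounded-degree
polynomial norms. Higher joint cumulants play no role. Nor does dependence that
involves three or more legs at once, since by Lemma~\ref{lem:relations}(v) a
leg cannot be contracted with two others. Below the threshold the dependence is
still present in matrix elements, as \eqref{eq:state} shows, but it creates no
outliers.

Some limitations remain. We proved necessity for fixed scalar polynomials only
in dense models. In other admissible models our test polynomials may need
coefficients of growing dimension, and we do not claim that \(\theta_n\) decides
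scalar strong convergence there. The limit beyond the threshold was identified
only for two legs with asymptotically rank-one cross-covariance. In general,
Theorem~\ref{thm:growth} gives just the optimal exponential growth rate of the
norm ratio in the degree.

The integers \(k\) and \(d\) and the degree are fixed, and we have not tracked the
dependence of the constants on them or on \(\gamma\). A study of the critical
window around \(\theta_n=1\) would need degrees that grow with \(n\). Another
open direction is to let dependent matrices act on overlapping sets of legs, as
in a spin chain with one repeated random interaction. Contractions should then
involve more than a matching of the legs, and we do not know whether a pairwise
criterion survives.

\end{document}
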